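# A Dichotomy for Safety Games over Infinite Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for which semilinear safety specifications controller synthesis on an infinite grid is possible. Two players with a finite control move a token through $\mathbb Z^d$, and the system must keep the token inside safe sets taken from a fixed finite family. We give a decidable geometric criterion, valid in every dimension, that divides all such families into two classes. For a *tame* family, every winning region is semilinear, the winner is decidable, and the automaton learner of Neider and Topcu finds a controller whenever the system wins. For a *wild* family, the winner is undecidable, and the system wins some game in which it has no computable winning strategy. On these games, automaton learning is therefore complete for every family of safe sets for which any synthesis method is.

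## I. Introduction

We classify safety games on infinite grids by the shape of their safe sets. Such games model a robot in an unbounded workspace, or a program with integer counters, acting against an adversary.

Neider and Topcu [1] proposed to solve games over infinite graphs by learning a finite automaton that accepts a winning set. They evaluated this idea mainly on grid worlds. Their learner terminates provided that a *regular* winning set exists. This condition concerns the unknown solution, so it does not tell a designer whether the method will work for a given workspace. When the learner diverges, it also leaves open whether a richer representation would have helped.

We settle both questions for all semilinear workspaces. Call a vector *monotone* if adding it never makes a safe point unsafe. Call a direction *inward* if steps in that direction lead from some unsafe point into the safe set for good. Our main theorem says that there is exactly one obstruction to synthesis:

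> a plane that contains infinitely many inward directions but no nonzero monotone vector.

If there is no such plane, all winning regions are semilinear, and hence regular. If there is one, the games simulate two-counter machines, and controllers need not be computable.

The boundary is not a matter of dimension or convexity. The workspace $\mathbb N^3$ is tame, and it stays tame if finitely many points are removed. It becomes wild if the single point $(0,0,-1)$ is added. It is tame again if the whole ray $\{(n,0,-1)\mid n\in\mathbb N\}$ is added.

The main work lies in the tame case. We show that the winning region is semilinear outside finitely many affine subspaces, and we lower the dimension of these subspaces until only points remain. Tameness leaves two possibilities for each subspace. Either simple closure properties determine the winning region on almost all of it, or the game on it behaves, up to a bounded error, like a game with one counter and one energy level.

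### Related Work

Later learning methods for safety games [2], [3] also guarantee termination under the assumption that a suitable representable solution exists.

Several individual cases of our classification are known. Multidimensional energy games, whose safe set is $\mathbb N^d$, are decidable [4], [5]. Avoiding a point of $\mathbb Z^2$ is undecidable [9], even without control states [10]. The closest work is that of Abdulla et al. [6]. They show that games with one testable counter and one energy level have semilinear winning regions, and that a second energy level causes undecidability. Their positive result rests on the belt theorem for one-counter nets [7], [8], and it is the one substantial theorem that we use without proof.

Two recent classifications are similar in spirit. Sağlam and Zetzsche [11] classify energy-like games by their storage mechanism, with safety fixed to be validity of the storage content. Shakiba, Sinclair-Banks, and Zetzsche [12] vary a semilinear target set and obtain complexity dichotomies for one player and one counter. To our knowledge, no classification of two-player games by their semilinear safe sets was known, even in the plane.

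## II. Grid Safety Games

This section fixes notation and relates our games to the rational safety games of [1].

*a) Basics of Presburger Arithmetic.* A subset of $\mathbb Z^d$ is *semilinear* if it is a finite union of *linear sets* $c+\mathbb Np_1+\dots+\mathbb Np_j$. These are exactly the sets definable in Presburger arithmetic [13]. Equivalently, they are the Boolean combinations of linear inequalities and congruences. All conversions are effective.

A function $g\colon\mathbb Z\to\mathbb Z\cup\{\pm\infty\}$ is *definable* if $\{(n,y)\mid y\ge g(n)\}$ is semilinear. For large $n$, such a function is affine or constantly $+\infty$ or $-\infty$ on each residue class of a suitable modulus. The same holds for large $-n$.

Subspaces and cones are taken in $\mathbb Q^d$. A *plane* is a linear subspace of dimension two.

*b) Grid Games.* A *template* is a finite nonempty set $\Gamma$ of semilinear subsets of $\mathbb Z^d$.

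**Definition 1.** A *game over $\Gamma$* consists of

1. a finite set $Q=Q_0\uplus Q_1$ of states;
2. a finite set $\Delta\subseteq Q\times\mathbb Z^d\times Q$ of moves, at least one of which leaves each state;
3. a safe set $S_q\in\Gamma$ for each state $q$; and
4. a semilinear set $I$ of safe initial vertices.

The vertices are the pairs $(q,x)\in Q\times\mathbb Z^d$, and $(q,x)$ is *safe* if $x\in S_q$. If $q\in Q_\sigma$, then Player $\sigma$ picks a move $(q,a,r)$ and the play proceeds to $(r,x+a)$. Player 0, the system, wins the game if he can keep every play from $I$ safe forever.

For a set $X$ of vertices we write $X_q=\{x\mid(q,x)\in X\}$, and we call $X$ semilinear if every $X_q$ is. An *invariant* is a set of safe vertices that contains some successor of each of its Player 0 vertices and all successors of each of its Player 1 vertices. A *winning set* is an invariant containing $I$. The *winning region* $W$ is the greatest invariant, and Player 0 wins if and only if $I\subseteq W$. Since branching is finite, $W=\bigcap_iW^i$, where $W^0_q=S_q$ and

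$$
W^{i+1}_q=S_q\cap\bigcup_{(q,a,r)\in\Delta}(W^i_r-a)\quad(q\in Q_0),\qquad
W^{i+1}_q=S_q\cap\bigcap_{(q,a,r)\in\Delta}(W^i_r-a)\quad(q\in Q_1).
$$

*c) Grid Games as Rational Safety Games.* Encode $(q,x)$ by the letter $q$ followed by the two's complement expansions of the coordinates of $x$, written in parallel with least common length. Semilinear sets and relations are then recognized by finite automata [14], so every grid game is a rational safety game. We use this binary encoding throughout.

By *the learner* we mean the SAT-based learner of [1] with the generic teacher given there. It terminates if and only if some finite automaton accepts a winning set, and it then returns such an automaton [1, Theorem 2].

## III. The Dichotomy

**Definition 2.** Let $\Gamma$ be a template.

1. A vector $p\in\mathbb Z^d$ is *monotone* if $S+p\subseteq S$ for all $S\in\Gamma$.
2. A vector $v\in\mathbb Q^d$ is *inward* if there are $S\in\Gamma$, $x\in\mathbb Z^d\setminus S$, and a positive multiple $w\in\mathbb Z^d$ of $v$ such that $x+nw\in S$ for all $n\ge1$.
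3. $\Gamma$ is *wild* if some plane contains infinitely many pairwise linearly independent inward vectors but no nonzero monotone vector. Otherwise, $\Gamma$ is *tame*.

**Example 1.** For $\Gamma=\{\mathbb Z^2\setminus\{0\}\}$, every nonzero vector is inward and none is monotone, so $\Gamma$ is wild. For $\Gamma=\{\mathbb N^d\}$, every inward integer vector is monotone, so $\Gamma$ is tame.

**Theorem 1.** *For every template $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is tame.*
2. *Every game over $\Gamma$ has a semilinear winning region.*
3. *The learner terminates on every game over $\Gamma$ that Player 0 wins.*
4. *Player 0 has a computable winning strategy in every game over $\Gamma$ that he wins.*
5. *The winner of a given game over $\Gamma$ is decidable.*

*Moreover, it is decidable whether a given template is tame.*

For comparison, Appendix D shows that the classical iteration $W^0,W^1,\dots$ terminates on all games over $\Gamma$ only if $\Gamma$ has no inward vector at all.

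Both halves of the proof use a decomposition of $\mathbb Q^d$ into cones. Let $P$ be the set of monotone vectors. It contains $0$, is closed under addition, and is semilinear by its definition. Let $K=\mathbb Q_{\ge0}P$, which is a convex cone.

Fix quantifier-free descriptions of $P$ and of the members of $\Gamma$. They yield a finite set $\mathcal L$ of integer linear forms and integers $N,B\ge1$ with the following property. Suppose that $x\equiv y\pmod N$ and that, for each $\ell\in\mathcal L$, the values $\ell(x),\ell(y)$ are equal, both above $B$, or both below $-B$. Then $x$ and $y$ belong to the same members of $\Gamma\cup\{P\}$.

A *cell* is a maximal subset of $\mathbb Q^d$ on which every $\ell\in\mathcal L$ has constant sign. A vector $z$ is *$D$-deep* in a cell $F$ if $z\in F\cap N\mathbb Z^d$ and $|\ell(z)|>D$ for every $\ell\in\mathcal L$ that does not vanish on $F$.

**Lemma 1.** *Let $F$ be a cell.*

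1. *If $F$ meets $K$, then all $B$-deep vectors of $F$ lie in $P$, and $F\subseteq K$.*
2. *If $F$ contains an inward vector, then there are $S\in\Gamma$ and $x\notin S$ with $x+z\in S$ for all sufficiently deep $z\in F$. All vectors of $F$ are then inward, and we call $F$ inward.*
3. *If $F$ is not inward, $S\in\Gamma$, and $x\notin S$, then $x+z\notin S$ for all sufficiently deep $z\in F$.*
4. *No vector of $-K$ is inward.*

*Proof.* Fix $x\in\mathbb Z^d$ and let $D=B+\max_\ell|\ell(x)|$. All points $x+z$ with $z$ being $D$-deep in $F$ belong to the same members of $\Gamma\cup\{P\}$. Every vector of $F$ has a $D$-deep positive integer multiple, and positive integer multiples of $D$-deep vectors are $D$-deep. This gives (1), by taking $x=0$, as well as (2) and (3).

If $w\in-K$ is an integer vector, then $-nw\in P$ for some $n\ge1$. Hence $x+nw\in S$ implies $x\in S$, which gives (4). ∎

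## IV. Wild Templates

We now simulate counter machines over an arbitrary wild template. As usual in such reductions (see, e.g., [9], [10]), one player claims the outcome of each zero test and the other may challenge the claim. The task here is to build the challenges from unknown safe sets. In particular, Player 0 must not be able to survive a challenge by stalling.

**Theorem 2.** *Let $\Gamma$ be wild. Then some game over $\Gamma$ has an undecidable winning region. Moreover, Player 0 wins some game over $\Gamma$ with a single initial vertex in which he has no computable winning strategy.*

*Proof.* We may use translates of members of $\Gamma$ as safe sets. Indeed, if state $q$ has safe set $S_q-t_q$, we shift positions at $q$ by $t_q$ and replace each move $(q,a,r)$ by $(q,a+t_r-t_q,r)$.

Let the plane $L$ witness wildness. There are finitely many cells, so some inward cell contains linearly independent vectors $a,b\in L$. Take $S$ and $x$ from Lemma 1(2), and scale $a$ and $b$ until they are sufficiently deep. Then $X=S-x$ satisfies

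$$0\notin X,\qquad ia+jb\in X\quad\text{for all }(i,j)\in\mathbb N^2\setminus\{(0,0)\}.$$

Unless stated otherwise, the states below have safe set $X-a$, which contains $\mathbb Na+\mathbb Nb$. Put $u=2a+b$ and $v=a+2b$.

*The state Zero* belongs to Player 1. Write each $S'\in\Gamma$ as a finite union of linear sets $c+\sum_i\mathbb Np_i$. For each of these, Player 1 can add $c$ and enter a new state of his own, with safe set $S'$ and loops adding $0$ or any $p_i$.

Player 0 thus wins from $(\mathit{Zero},y)$ exactly if this vertex is safe and $y+S'\subseteq S'$ for all $S'\in\Gamma$. Since $L\cap P=\{0\}$, for $y\in L$ this means $y=0$.

*The state Neg* belongs to Player 1, has safe set $X$, and has loops adding $a$ or $b$. It is always entered by a move adding $a$. If this move starts at $y\in\mathbb Na+\mathbb Nb$, Player 0 wins. If it starts at $y=-ia-jb$ with $i,j\ge1$, Player 1 reaches $0$ and wins.

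*The state $\mathit{Count}_G$*, for $G\subseteq\{u,v\}$, belongs to Player 1. He either enters *Neg* or hands over to Player 0. Player 0 then either moves to *Zero*, or subtracts a vector of $G$ and returns to $\mathit{Count}_G$.

We claim that, for $y\in\mathbb Za+\mathbb Zb$, Player 0 wins from $(\mathit{Count}_G,y)$ exactly if $y\in\sum_{g\in G}\mathbb Ng$. If $y$ has this form, he counts down to $0$ within $\mathbb Na+\mathbb Nb$ and wins. Otherwise he never reaches $0$, so moving to *Zero* loses. Each subtraction decreases the coefficients of both $a$ and $b$, so if he keeps subtracting, Player 1 eventually wins by entering *Neg*.

Now take a two-counter program, and represent counter values $(m,n)$ by $mu+nv$. An increment adds $u$ or $v$. At an instruction "if $m=0$ go to $\iota$, else decrement $m$ and go to $\iota'$", Player 0 has two options.

- He adds $0$, after which Player 1 chooses between $\iota$ and $\mathit{Count}_{\{v\}}$.
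- He subtracts $u$, after which Player 1 chooses between $\iota'$ and $\mathit{Count}_{\{u,v\}}$.

The second counter is treated symmetrically. By the claim, Player 1 wins a challenge exactly if Player 0 chose the wrong option. The halting instruction adds $u$ and enters *Zero*, where Player 0 loses. Hence Player 0 wins from a configuration exactly if the program does not halt from it. A fixed program with an undecidable halting problem [15] proves the first assertion.

For the second, allow branching instructions that are resolved by a designated player. Both our simulation and Minsky's reduction to two counters [15] work instruction by instruction, so they preserve such branching. Let $A_0,A_1\subseteq\mathbb N$ be disjoint, recursively enumerable, and recursively inseparable.

Consider the following program. Player 1 increments a register as long as he likes. If he stops at $n$, Player 0 picks $i\in\{0,1\}$, and the program then halts if and only if $n\in A_i$. Player 0 wins because the sets are disjoint. Any winning strategy answers all zero tests correctly, picks $1$ for $n\in A_0$, and picks $0$ for $n\in A_1$. A computable one would therefore separate the two sets. ∎

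## V. Tame Templates

This section proves that winning regions over tame templates are semilinear.

### A. Two Properties of Winning Regions

First, winning regions inherit two properties of the safe sets.

**Lemma 2.** *For every game over $\Gamma$ and every state $q$:*

1. *$W_q+P\subseteq W_q$.*
2. *If the cell $F$ is not inward and $x\notin W_q$, then $x+z\notin W_q$ for all sufficiently deep $z\in F$.*

*Proof.* The members of $\Gamma$ have both properties, by the definition of $P$ and Lemma 1(3). Both properties are preserved by translations, finite unions, and arbitrary intersections. They therefore pass to every $W^i_q$ and to $W_q$. ∎

Second, call a game in $\mathbb Z^2$ a *threshold game* if each safe set has the form $\{(n,y)\mid y\ge s(q,n)\}$ with $s(q,\cdot)$ definable. Its winning region has the form $y\ge f(q,n)$, where $f\colon Q\times\mathbb Z\to\mathbb Z\cup\{\pm\infty\}$ is the least solution of

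$$f(q,n)\ge s(q,n),\qquad f(q,n)\ge\operatorname*{opt}_{(q,(\alpha,\beta),r)\in\Delta}\bigl(f(r,n+\alpha)-\beta\bigr).\tag{1}$$

Here opt is min for $q\in Q_0$ and max for $q\in Q_1$.

**Lemma 3.** *Threshold games have semilinear winning regions.*

Threshold games differ from the one-counter energy games of [6] in that $y$ need not be bounded below. Appendix A removes this difference and derives Lemma 3 from [6].

### B. The Geometry of Tame Templates

A *chamber* of a linear subspace $V$ is a nonempty intersection of $V$ with a cell that is open in $V$. A form of $\mathcal L$ vanishes on a chamber only if it vanishes on all of $V$.

Lemma 2 controls $W$ along chambers that lie in $K$ or are not inward. The next lemma shows that any other chamber forces $K$ to be large.

**Lemma 4.** *Let $V$ have dimension $k\ge2$, let $F$ be an inward chamber of $V$ that is not contained in $K$, and let $v\in F$. Consider the condition*

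$$(x+\mathbb Qv)\cap(K\cup-K)\ne\emptyset\quad\text{for all }x\in V.\tag{2}$$

1. *If $\Gamma$ is tame, then (2) holds.*
2. *If (2) holds, then $K\cup-K$ contains a linear hyperplane of $V$.*
3. *If (2) holds and $K\cap-K=\{0\}$, then there are a subspace $\Lambda\subseteq V$ of dimension $k-2$ and a vector $p\in V\setminus\Lambda$ with $p+\Lambda\subseteq K$.*

*Proof.* By Lemma 1(1) and (4), both $F$ and $-F$ are disjoint from $K$.

Suppose $\Gamma$ is tame. Condition (2) is trivial for $x\in\mathbb Qv$. For any other $x\in V$, the plane spanned by $v$ and $x$ contains the inward vectors $v+\varepsilon x$ for all small $\varepsilon$. It therefore contains a nonzero monotone vector $\alpha x+\beta v$. Since $\pm v\notin K$, we have $\alpha\ne0$, and (2) follows.

Now assume (2). Let $C$ be the closure of $K\cap V$ in $V$. It is convex and a finite union of polyhedral cones, so it is a polyhedral cone. Put $\Lambda_0=C\cap-C$. Since $F$ and $-F$ are open in $V$, we have $C\cap\mathbb Qv=\{0\}$.

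Let $\pi$ be the projection of $V$ onto $V/(\Lambda_0+\mathbb Qv)$. The cone $\pi(C)$ contains no line. Indeed, suppose $c+c'=\lambda+\beta v$ with $c,c'\in C$ and $\lambda\in\Lambda_0$. Then $\beta v\in C$, so $\beta=0$ and $c\in\Lambda_0$.

Hence some linear form is positive on $\pi(C)\setminus\{0\}$. By (2), $\pi(C)\cup-\pi(C)$ is the whole quotient, so this form has trivial kernel. The quotient thus has dimension at most one, and $\dim\Lambda_0\ge k-2$.

Moreover, $\Lambda_0\subseteq K\cup-K$. For if $\lambda\in\Lambda_0$ and $\lambda+\beta v\in K\cup-K$, then $\beta v\in C\cup-C$, so $\beta=0$.

Choose $p$ in the relative interior of $C$. Then $p+\Lambda_0$ lies in this relative interior, which is contained in the convex set $K\cap V$. There are two cases.

- If $p\notin\Lambda_0$, take any $\Lambda\subseteq\Lambda_0$ of dimension $k-2$. Then $p+\Lambda\subseteq K$, and the hyperplane $\Lambda+\mathbb Qp$ lies in $K\cup-K$.
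- If $p\in\Lambda_0$, then $C=K\cap V$ is a subspace. It has dimension $k-1\ge1$ by (2). So it is the required hyperplane, and $K\cap-K\ne\{0\}$. ∎

### C. Lowering the Dimension

**Theorem 3.** *Every game over a tame template has a semilinear winning region.*

*Proof.* By factoring out the common periods of the safe sets, we may assume $K\cap-K=\{0\}$ (see Appendix B).

Call a finite family $\mathcal A$ of affine subspaces *exceptional* if every set $W_q\setminus\bigcup\mathcal A$ is semilinear. The family $\{\mathbb Q^d\}$ is exceptional. It suffices to find an exceptional family of points.

Let $\mathcal A$ be exceptional, and let $k\ge1$ be the largest dimension of a member. Let $V$ be the linear subspace parallel to some member of dimension $k$. Let $U$ be the set of integer points on those members of $\mathcal A$ that are cosets of $V$.

*Claim.* Outside finitely many affine subspaces of dimension less than $k$, each $W_q\cap U$ is semilinear.

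The claim lets us replace all cosets of $V$ in $\mathcal A$ by subspaces of smaller dimension. After finitely many such steps, no member of dimension $k$ is left. The theorem then follows by induction on $k$.

To prove the claim, let $U^+$ be the union of $U$ and all sets $U+a$ with $(q,a,r)\in\Delta$. A coset of $V$ that meets $U^+\setminus U$ is contained in no member of $\mathcal A$. Consequently:

$(\dagger)$ On each such coset, every $W_q$ is semilinear outside finitely many hyperplanes of the coset.

**Case 1: $k=1$.** By $(\dagger)$, each $W_q\cap(U^+\setminus U)$ is semilinear. Restrict the game to $U^+$, and make each vertex over $U^+\setminus U$ a sink that is safe exactly if it lies in $W$. The winning region of this game is $W\cap(Q\times U^+)$.

The set $U^+$ consists of finitely many parallel lines. Storing the current line in the state gives a game in $\mathbb Z$ with semilinear safe sets. Adding an unused second coordinate makes it a threshold game with thresholds $\pm\infty$, so Lemma 3 applies.

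**Case 2: $k\ge2$, and every inward chamber of $V$ lies in $K$.** The set $U$ is a finite union of cosets $R$ of the group $V\cap N\mathbb Z^d$. Fix such an $R$ and a state $q$.

For each chamber $F$ of $V$, there is a point $x_F\in R$ such that the points $x_F+z$, with $z\in F$ sufficiently deep, are either all in $W_q$ or all outside it. This is trivial if $R$ is contained in $W_q$ or disjoint from it. Otherwise it follows from Lemmas 1(1) and 2: take $x_F\in W_q$ if $F\subseteq K$, and $x_F\notin W_q$ if not, since $F$ is then not inward.

Fix $x_0\in R$ and a large integer $D$. Suppose $y\in R$ satisfies $|\ell(y-x_0)|>D$ for all $\ell\in\mathcal L$ that do not vanish on $V$. Then $y-x_0$ lies in some chamber $F$, and $y-x_F$ is sufficiently deep in the same chamber. So membership of $y$ in $W_q$ depends only on $F$. All other points of $R$ lie on the finitely many hyperplanes of $x_0+V$ given by $\ell(y-x_0)=j$ with $|j|\le D$.

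**Case 3: $k\ge2$, and some inward chamber of $V$ does not lie in $K$.** Take $p$ and $\Lambda$ from Lemma 4. We approximate the game on $U$ by a threshold game in which $\Lambda$ is forgotten.

*Step 1: Coordinates.* Scale $p$ so that it is $B$-deep in its cell. For an integer vector $\lambda\in\Lambda$ and all large $|n|$, the vector $p+nN\lambda$ is also $B$-deep in its cell. These vectors lie in $K$, and hence in $P$ by Lemma 1(1). Thus $\Lambda$ has a basis of integer vectors $\lambda_1,\dots,\lambda_{k-2}$ with $p+n\lambda_i\in P$ for all $n\in\mathbb Z$.

Put $\Lambda_{\mathbb Z}=\sum_i\mathbb Z\lambda_i$ and replace $p$ by $(k-1)p$. Since $P$ is closed under addition, we now have

$$p+\Lambda_{\mathbb Z}\subseteq P.\tag{3}$$

Extend $p,\lambda_1,\dots,\lambda_{k-2}$ by an integer vector $e$ to a basis of $V$. This basis generates a subgroup of finite index in $V\cap\mathbb Z^d$. So there is a finite set $T\subseteq U^+$ such that each point of $U^+$ is uniquely of the form

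$$[t,n,y,\lambda]=t+ne+yp+\lambda\qquad(t\in T,\ n,y\in\mathbb Z,\ \lambda\in\Lambda_{\mathbb Z}).$$

Define

$$f(q,t,n)=\inf\{y\mid[t,n,y,\lambda]\in W_q\text{ for some }\lambda\},$$

and define $s(q,t,n)$ in the same way from $S_q$. Each function $s(q,t,\cdot)$ is definable. By (3) and Lemma 2(1), for every $\lambda$ the vertex $(q,[t,n,y,\lambda])$ is winning if $y>f(q,t,n)$ and losing if $y<f(q,t,n)$. Likewise, it is safe if $y>s(q,t,n)$.

*Step 2: Boundary values.* We show that there are a constant $c\ge0$ and, for $t\notin U$, definable functions $g(q,t,\cdot)$ with

$$f\le g\le f+c.\tag{4}$$

Fix $q$ and $t\notin U$. The hyperplanes in $(\dagger)$, say $h$ of them, are given by linear equations in $n,y,\lambda$. The equations that involve only $n$ single out finitely many values of $n$. At these values put $g=f$.

At all other values, let $g(q,t,n)$ be the infimum of all $y$ such that some $[t,n,y,\lambda]\in W_q$ lies on none of the hyperplanes. Then $g$ is definable by $(\dagger)$, and $g\ge f$.

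For such an $n$, choose $\lambda$ so that $(n,\lambda)$ violates every equation that does not involve $y$. This is possible because finitely many proper affine subspaces of $\Lambda$ do not cover $\Lambda_{\mathbb Z}$. Each remaining equation excludes at most one value of $y$, while all $y>f(q,t,n)$ give winning vertices. Hence $g\le f+h+1$, which proves (4).

*Step 3: The threshold game.* Its states are the pairs $(q,t)$, owned by the owner of $q$.

- If $t\in U$, the threshold is $s(q,t,\cdot)$. Each move $(q,a,r)$ with $t+a=[t',\alpha,\beta,\lambda]$ gives a move to $(r,t')$ adding $(\alpha,\beta)$.
- If $t\notin U$, the threshold is $g(q,t,\cdot)$, and the only move is a loop adding $0$.

Let $f'$ be the least solution of (1) for this game. By Lemma 3, each $f'(q,t,\cdot)$ is definable.

Since $W$ is an invariant, $f$ satisfies (1) at all states with $t\in U$. By (4), $f+c$ then satisfies (1) at all states. Therefore $f'\le f+c$.

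Conversely, let $Y$ be the set of vertices $(q,[t,n,y,\lambda])$ with $y>f'(q,t,n)$. If $t\notin U$, such a vertex lies in $W$, because $f'\ge g\ge f$. If $t\in U$, it is safe because $f'\ge s$. By (1), some successor (for Player 0) or every successor (for Player 1) again lies in $Y$. Thus $Y\cup W$ is an invariant, and $Y\subseteq W$.

A vertex over $U$ is therefore winning if $y>f'$ and losing if $y<f'-c$. The remaining vertices have $f'$ finite and $f'-c\le y\le f'$. The finite part of the graph of a definable function lies on finitely many lines, so these vertices lie on finitely many affine subspaces of dimension $k-1$. This proves the claim. ∎

### D. Completeness of the Learner

*Proof of Theorem 1.* Theorem 3 shows that (1) implies (2). If $W$ is semilinear and Player 0 wins, then $W$ is a regular winning set, so (2) implies (3). Given an automaton for a winning set, Player 0 can always take the first move that stays in the set, so (3) implies (4).

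To see that (2) implies (5), we run two searches in parallel, as in [6]. One looks for an $i$ with $I\not\subseteq W^i$. The other enumerates semilinear sets and looks for a winning set. All tests are Presburger sentences, and exactly one search succeeds.

By Theorem 2, each of (4) and (5) implies (1). Appendix C shows that tameness is decidable. ∎

## VI. Examples

We apply the criterion to several classes of games.

*Convex workspaces.* If $S=\{x\mid Ax\ge b\}$, every inward vector $v$ satisfies $Av\ge0$ and so lies in $K$. Hence $\{S\}$ is tame. This covers the safe sets of the diagonal, box, and follow games of [1], with arbitrary moves and control states.

*Perturbed energy games.* Let $S$ be $\mathbb N^d$ with finitely many points removed. Inward vectors are nonnegative, and large integer multiples of nonnegative integer vectors are monotone. So $\{S\}$ is tame for every $d$.

For $S=\mathbb N^3\cup\{(0,0,-1)\}$, the plane $x_3=0$ contains the inward vectors $(i,j,0)$ with $i,j>0$ and no nonzero monotone vector. So $\{S\}$ is wild.

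For $S=\mathbb N^3\cup\{(n,0,-1)\mid n\in\mathbb N\}$, every inward vector outside that plane lies in $K$, and the plane itself contains the monotone vector $(1,0,0)$. So $\{S\}$ is tame.

*One convex obstacle.* Let $S$ be the complement of a nonempty set $\{x\in\mathbb Z^d\mid Ax\ge b\}$. Then $K=\{v\mid Av\le0\}$, and the inward vectors are those outside $-K$. Thus $\{S\}$ is tame exactly if every plane meets $K\setminus\{0\}$. Modulo $\ker A$, the cone $K$ contains no line. It follows that $\{S\}$ is tame exactly if

- $A$ has rank at most one, or
- $A$ has rank two and $Av\ge0$ has a solution with $Av\ne0$.

In particular, the safe set of the evasion game of [1] is wild, although the instance solved there has a small regular winning set.

*Ordered resources.* Let $\Gamma$ consist of the sets $x_1=0$, $x_1\ne0$, and $(x_2,\dots,x_d)\ge0$ in the lexicographic order. The hyperplane $x_1=0$ lies in $K\cup-K$ and meets every plane nontrivially. So one testable counter together with any number of lexicographically ordered energy levels is tame.

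With the componentwise order and $d=3$, the plane spanned by $(1,0,0)$ and $(0,1,-1)$ witnesses wildness, in agreement with [6].

## VII. Conclusion

We classified safety games on $\mathbb Z^d$ by their semilinear safe sets. One decidable condition determines whether the winner is decidable, whether computable controllers always exist, and whether automaton learning always finds one.

Our proof gives no bound on the running time. It shows how to compute a winning set for given initial vertices, but not how to compute the whole winning region. The complexity of the tame templates and the classification for games without control states are left open.

## References

[1] D. Neider and U. Topcu, "An automaton learning approach to solving safety games over infinite graphs," TACAS 2016. arXiv:1601.01660.

[2] D. Neider and O. Markgraf, "Learning-based synthesis of safety controllers," FMCAD 2019.

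[3] O. Markgraf, C.-D. Hong, A. W. Lin, M. Najib, and D. Neider, "Parameterized synthesis with safety properties," APLAS 2020.

[4] T. Brázdil, P. Jančar, and A. Kučera, "Reachability games on extended vector addition systems with states," ICALP 2010.

[5] M. Jurdziński, R. Lazić, and S. Schmitz, "Fixed-dimensional energy games are in pseudo-polynomial time," ICALP 2015.

[6] P. A. Abdulla, M. F. Atig, P. Hofman, R. Mayr, K. Narayan Kumar, and P. Totzke, "Infinite-state energy games," CSL-LICS 2014. arXiv:1405.0628.

[7] P. Jančar, F. Moller, and Z. Sawa, "Simulation problems for one-counter machines," SOFSEM 1999.

[8] P. Hofman, S. Lasota, R. Mayr, and P. Totzke, "Simulation problems over one-counter nets," *Logical Methods in Computer Science*, 2016.

[9] J. Reichert, "On the complexity of counter reachability games," *Fundamenta Informaticae*, 2016.

[10] R. Niskanen, I. Potapov, and J. Reichert, "Undecidability of two-dimensional robot games," MFCS 2016.

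[11] I. Sağlam and G. Zetzsche, "Infinite-state games with energy objectives beyond counters," arXiv:2605.05935, 2026.

[12] Y. Shakiba, H. Sinclair-Banks, and G. Zetzsche, "A complexity dichotomy for semilinear target sets in automata with one counter," arXiv:2505.13749, 2025.

[13] S. Ginsburg and E. H. Spanier, "Semigroups, Presburger formulas, and languages," *Pacific Journal of Mathematics*, 1966.

[14] V. Bruyère, G. Hansel, C. Michaux, and R. Villemaire, "Logic and $p$-recognizable sets of integers," *Bulletin of the Belgian Mathematical Society*, 1994.

[15] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

## Appendix A: Threshold Games

A *one-counter energy game* has finitely many states divided between two players, a counter in $\mathbb N$ that can be tested for zero, and an integer energy level that cannot be tested. Each transition changes the counter and the energy by at most one. The system wins if the energy never becomes negative.

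**Theorem 4** (Abdulla et al. [6, Theorem 5]). *For each state of a one-counter energy game, the pairs of counter value and energy level from which the system wins form a semilinear set.*

Larger updates can be split into unit steps. The control can also compare the counter with constants and store its residue modulo a fixed number.

*Proof of Lemma 3.* Let $f$ be the least solution of (1). Finitely many values of $n$ do not affect definability, and the cases $n\to\infty$ and $n\to-\infty$ are symmetric. So it suffices to treat $n\ge n_1$ for some $n_1$.

*Step 1: A linear lower bound.* We adapt the comparison of two levels used in [6, Lemma 8]. Let $m\ge1$ bound $|\alpha|$ over all moves. Choose $n_0$ and $M$ so that, from $n_0$ on, every $s(q,\cdot)$ is affine or constantly infinite on each residue class modulo $M$.

The *pattern at $n$* records, for all $q$ and $0\le i<m$, whether $f(q,n+i)$ is $-\infty$, finite, or $+\infty$. Two numbers $n_1<n_1+\tau$ in $n_0+M\mathbb N$ have the same pattern. Hence there is an integer $c\ge0$ such that

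$$f(q,n)\le f(q,n+\tau)+c,\qquad f(q,n+\tau)\le f(q,n)+c\tag{5}$$

hold for $n_1\le n<n_1+m$, and such that the same inequalities hold for $s$ at all $n\ge n_1$.

We use the following comparison principle. Suppose $h$ is defined for $n\ge n'$, satisfies $h\ge f$ for $n'\le n<n'+m$, and satisfies (1) for $n\ge n'+m$. Then $h\ge f$ for all $n\ge n'$. Indeed, replacing $f$ by $\min(f,h)$ on $n\ge n'$ gives another solution of (1), and $f$ is the least one.

Apply this to $h(q,n)=f(q,n+\tau)+c$ with $n'=n_1$, and to $h(q,n)=f(q,n-\tau)+c$ with $n'=n_1+\tau$. We obtain (5) for all $n\ge n_1$.

Let $\Omega=\{(q,n)\mid n\ge n_1,\ f(q,n)=-\infty\}$. By (5), membership in $\Omega$ for $n\ge n_1$ depends only on $q$ and $n\bmod\tau$. Also by (5), there is an integer $c'$ with

$$f(q,n)\ge-c(n-n_1)-c'\qquad\text{for }n\ge n_1,\ (q,n)\notin\Omega.$$

*Step 2: An energy game.* Let $b$ bound $|\beta+c\alpha|$ over all moves. Use the counter $n-n_1$ and the energy

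$$E=y+c(n-n_1)+c'+b.$$

A move changes $E$ by $\beta+c\alpha$. Every winning vertex with $n\ge n_1$ and $(q,n)\notin\Omega$ has $E\ge b$. At a vertex $(q,n,y)$, the energy game proceeds as follows.

1. If $(q,n)\in\Omega$, it enters a sink in which the energy stays constant.
2. Otherwise, if $n<n_1+m$, it ends with the test $y\ge f(q,n)$. Only finitely many values of $f$ occur here.
3. Otherwise, Player 1 either ends the game with the test $y\ge s(q,n)$, or lets the owner of $q$ make a move of the threshold game.

Each test has the form $E\ge\theta(n)$ with $\theta$ definable. Since $E\ge0$ is required anyway, we may assume $\theta\ge0$. If $\theta(n)=\infty$, which the control can recognize, the test drains the energy forever.

Otherwise, for a suitable $M'$ and all $n$ above a fixed bound, $\theta(n)-\theta(n-M')$ is a nonnegative integer that depends only on $n\bmod M'$. The test repeatedly subtracts $M'$ from the counter and this integer from the energy, until $n$ is at most the bound. It then subtracts the remaining value $\theta(n)$ and enters the sink. The energy never increases during the test, so Player 0 survives exactly if the tested inequality holds.

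Let $n\ge n_1$ and $(q,n)\notin\Omega$. If $(q,n,y)\in W$, Player 0 wins the energy game by staying in $W$. All tests succeed, and the energy at the simulated vertices is at least $b$ before $\Omega$ is reached and at least $0$ on reaching it.

Conversely, consider the vertices outside $\Omega$ from which he wins the energy game. Together with $W$ they form an invariant of the threshold game, because all vertices over $\Omega$ lie in $W$. So they belong to $W$.

By Theorem 4, $W$ is therefore semilinear on the vertices with $n\ge n_1$ outside $\Omega$. The vertices over $\Omega$ form a semilinear subset of $W$. ∎

## Appendix B: Removing Periods

We justify the assumption $K\cap-K=\{0\}$ in the proof of Theorem 3.

The set $\Pi=P\cap-P$ is a subgroup of $\mathbb Z^d$, and every $S\in\Gamma$ is a union of its cosets. Choose a subgroup $H\cong\mathbb Z^{d'}$ such that $H\cap\Pi=\{0\}$ and $H+\Pi$ has finite index. Let $T$ be a set of coset representatives for $H+\Pi$. Consider the template

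$$\Gamma'=\{(S-t)\cap H\mid S\in\Gamma,\ t\in T\}$$

in $H$. Its monotone vectors are exactly those of $P\cap H$, so the cone they generate contains no line. Every inward vector of $\Gamma'$ is inward for $\Gamma$, and every monotone vector of $\Gamma$ in the span of $H$ has a positive multiple in $P\cap H$. Hence $\Gamma'$ is tame if $\Gamma$ is.

A game over $\Gamma$ induces a game over $\Gamma'$ with states $Q\times T$ and safe sets $(S_q-t)\cap H$. For each move $(q,a,r)$ and each $t\in T$, write $t+a=t'+h+\pi$ with $t'\in T$, $h\in H$, $\pi\in\Pi$, and include the move $((q,t),h,(r,t'))$. If $W'$ is the winning region of this game, then

$$W_q=\bigcup_{t\in T}\bigl(t+W'_{(q,t)}+\Pi\bigr).$$

So $W$ is semilinear whenever $W'$ is.

## Appendix C: Deciding Tameness

The cells are computable. For a cell $F$, pick an integer vector $v\in F$. By Lemma 1, $F\subseteq K$ exactly if $nv\in P$ for some $n\ge1$. Likewise, $F$ is inward exactly if there are $S\in\Gamma$ and $x\notin S$ with $x+nNv\in S$ for all large $n$. Both conditions are Presburger sentences.

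For every inward cell $F\not\subseteq K$ of dimension at least two, test condition (2) with $V=\operatorname{span}F$ and the chosen $v$. This is a sentence of linear arithmetic over $\mathbb Q$, because $K$ is a known union of cells. Since $F$ is a chamber of its span, Lemma 4(1) shows that all tests succeed if $\Gamma$ is tame.

Conversely, suppose all tests succeed. Let $L$ be a plane with infinitely many pairwise independent inward vectors. Two of them lie in one cell $F$, so $L\subseteq\operatorname{span}F$. If $F\subseteq K$, then $L$ meets $K\setminus\{0\}$. Otherwise, Lemma 4(2) gives a hyperplane of $\operatorname{span}F$ inside $K\cup-K$, and this hyperplane meets $L$ nontrivially. In both cases $L$ contains a nonzero monotone vector. So $\Gamma$ is tame.

## Appendix D: Fixed-Point Iteration

**Theorem 5.** *The sequence $W^0,W^1,\dots$ becomes stationary in every game over $\Gamma$ if and only if $\Gamma$ has no inward vector.*

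*Proof.* Suppose $x\notin S$ and $x+nw\in S$ for all $n\ge1$. Take a single state with safe set $S$ and a single loop adding $-w$. Then $x+(i+1)w\in W^i\setminus W^{i+1}$ for every $i$.

Now suppose there is no inward vector. Let $c+\sum_j\mathbb Np_j\subseteq S\in\Gamma$ and $x\in c+\sum_j\mathbb Zp_j$. Then $x+n\sum_jp_j\in S$ for all large $n$, so $x\in S$. Thus every member of $\Gamma$ is a finite union of cosets of subgroups.

Close the finitely many subgroups that occur under intersection, and give each resulting group its height in the inclusion order. Every $W^i_q$ is a finite union of cosets of these groups.

Let $X'\subsetneq X$ be two such unions. From a representation of $X$ we obtain one of $X'$ as follows. Keep the cosets that are contained in $X'$, and replace each other coset by its nonempty intersections with the cosets of $X'$. These intersections have smaller height, so the multiset of heights strictly decreases. The multiset order is well founded, so each sequence $(W^i_q)_i$ becomes stationary. ∎
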